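\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sfc}{\mathsf{c}}
\newcommand{\convd}{\stackrel{\mathcal D}{\longrightarrow}}
\DeclareMathOperator{\Maj}{Maj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\title{\bf Oracle Inference in Heterogeneous Reinforcement Learning\\ without Exact Clustering}
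\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Offline reinforcement learning often pools $N$ trajectories of length $T$ from several latent sub-populations. Clustering methods attain the accuracy of an oracle that knows the groups by recovering essentially every label. This requires $T\Delta^2\gtrsim\log N$, where $\Delta$ is the separation between the $Q$ functions. We show that inference on the group-wise policy values does not need the logarithm. We propose Surrogate-Label Policy Evaluation (SLPE), a polynomial-time method for continuous states, nonparametric dynamics and an unknown number of groups. For $T\le N$, its confidence intervals are valid and have the oracle order of length once $T\Delta^2$ exceeds a constant, so $T$ may be fixed. SLPE is asymptotically equivalent to the oracle whenever $T\Delta^2\to\infty$, however slowly. Lower bounds show that both conditions have the right order. No estimator has the oracle limit when $T\Delta^2$ is bounded, and the oracle rate is lost when $T\Delta^2\to0$ with $NT\Delta^2\to\infty$.
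\end{abstract}

\section{Introduction}\label{sec:intro}

Records of sequential decisions usually cover many individuals, each for a short time. A hospital database, for instance, holds thousands of admissions with a modest number of treatment decisions in each. When the individuals come from sub-populations that respond differently to the same actions, one wants a confidence interval (CI) for the value of a policy in each sub-population, although the memberships are not recorded.

\citet{CSJ} formalized this problem as the $K$-heterogeneous Markov decision process (MDP). Their main result (Theorems 2 and 3 of the arXiv version, which is the one we quote) concerns a Bellman loss with a concave fusion penalty. It states that some local minimizer equals the oracle estimator, which knows the groups, and hence has the oracle normal limit. It does not say how to find that minimizer. Finding it amounts to labeling all $N$ trajectories correctly, which is impossible unless the information in one trajectory is at least of order $\log N$ \citep{LJPY}. Below that level many trajectories are misclassified, and treating estimated labels as true ones introduces a bias that does not average out over individuals.

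In this paper we replace the indicator of each group by a real-valued \emph{surrogate label}. A surrogate label may be far from the truth for an individual trajectory. However, given the group and the transitions that it multiplies, its mean is within $(NT)^{-2}$ of the true indicator. The Bellman estimating equation is linear in the indicators, so this suffices for inference.

We make three contributions. The first is the method, SLPE, which needs no nonconvex optimization and no initial value. The second is to determine what is attainable in terms of $T\Delta^2$, where $\Delta$ is the smallest $L^2$ distance between the $Q$ functions of two groups. For $T\le N$ the results are as follows; the negative statements are worst-case statements over the model.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Regime & Oracle rate & Oracle limit distribution\\
\hline
$T\Delta^2\to0$, $NT\Delta^2\to\infty$ & impossible & impossible\\
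$T\Delta^2$ bounded, above a constant & attained by SLPE & impossible\\
$T\Delta^2\to\infty$ at any speed & attained by SLPE & attained by SLPE\\
\hline
\end{tabular}
\end{center}
In the middle row, our upper and lower bounds on the relative excess variance both decay exponentially in $T\Delta^2$. The third contribution is technical. Labels computed from different parts of a short trajectory are dependent, and gaps of bounded length cannot make that dependence $o(N^{-1/2})$. We instead debias the label of each block conditionally on its two end states. This can be done only at a slow nonparametric rate, but a majority polynomial then raises the error to any fixed power.

\subsection{Related work}

We draw on three lines of research.

\textbf{Heterogeneous reinforcement learning.}
The model is that of \citet{CSJ,CSJ24}, and the oracle is the sieve estimator of \citet{Shi}. \citet{Hu} combine clustering with change point detection and obtain an oracle property from zero clustering error. For finite state spaces, \citet{KTT} recover all labels by a spectral method, and \citet{LJPY} give nearly optimal misclassification rates. Our first step is a spectral clustering of the same kind, but it only needs a small constant error rate.

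\textbf{Panels with latent groups.}
Oracle results for grouped panels rest on accurate classification \citep{BM,SSP}. \citet{DO} allow some misclassification in a model with group-specific means. They assume $T\gg\log N$ and that a fraction $o((NT)^{-1/2})$ of the units is hard to classify. \citet{AO} need no separation, but their target is a pseudo-true parameter of the estimated partition. At fixed $T$, mixtures of Markov models are identified under rank conditions \citep{KS,HS}, and likelihood methods apply when the components are parametric; see \citet{CKS}. We know of no earlier data-driven CI for group-wise policy values at bounded $T$ under nonparametric dynamics, and of no earlier oracle result in that setting below the $\log N$ threshold.

\textbf{Noisy labels and latent classes.}
The algebraic ingredients of SLPE are known. Inverting a confusion matrix to remove classification bias appears in \citet{BCH} and \citet{NDRT}. Recovering that matrix from the eigenvalues of three-way tables follows \citet{Chang} and, for Markov data, \citet{KS}. Error reduction by majority goes back to \citet{vN}; its polynomial form is used by \citet{BNRW}. Closest in aim are \citet{ZT}, \citet{GGSO} and \citet{ES}, who obtain debiased inference about a hidden variable from conditionally independent proxies. Here no such proxies are given. We must construct them from a dependent trajectory, and make their variance small enough to match the oracle.

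\subsection{Notation and organization}

We write $\|\cdot\|$ for the Euclidean norm of a vector, the spectral norm of a matrix and the $L^2$ norm of a function. The norm $\|\cdot\|_\infty$ is the supremum norm of a function and the largest absolute row sum of a matrix. Limits are taken as $N\to\infty$, and inequalities are asserted for large $N$. The horizon $T$, the group laws and the tuning parameters may depend on $N$. The quantities $p,M,K,P_*,\gamma,\kappa,L,\rho$ introduced below are fixed, and the generic positive constants $c,C,C'$ depend only on them.

Section~\ref{sec:model} gives the model and Section~\ref{sec:est} the estimator. Section~\ref{sec:theory} states the results, Section~\ref{sec:comp} discusses computation, and Section~\ref{sec:sum} lists open questions. The proofs are in the appendices.

\section{Statistical Framework}\label{sec:model}

\subsection{Markov decision process}

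Let $\cX=[0,1]^p$ be the state space and $[M]$ the action set. Equip $\cS=\cX\times[M]$ with the product of Lebesgue and counting measure. For individual $i$, let $S_{i,t}=(X_{i,t},A_{i,t})$ be the state-action pair and $R_{i,t}$ the reward. We observe the transitions
\[
O_{i,t}=(S_{i,t},R_{i,t},X_{i,t+1}),\qquad i\in[N],\quad 0\le t<T,
\]
but not the group $G_i\in[K]$. We drop the index $i$ for a generic individual, and write $\Pr_k,\E_k$ for conditioning on $G=k$.

\begin{assumption}[Data generating process]\label{a:mdp}
The individuals are i.i.d., $K\ge2$, and $P_k:=\Pr(G=k)\ge P_*$ for a known $P_*>0$. In group $k$, the state $X_0$ has density $\nu_k$. Given the history, $A_t$ is drawn from $\beta_k(\cdot\mid X_t)$, and then $(R_t,X_{t+1})$ is drawn from a law that depends only on $(k,S_t)$. Moreover $|R_t|\le L$.
\end{assumption}

Let $q_k(x\mid s)$ be the density of the next state and $\bar R_k(s)$ the mean reward. These functions, $\nu_k$, $\beta_k$ and $K$ are all unknown.

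\subsection{Group-wise values and separation}

Fix a target policy $\pi$, a discount factor $\gamma\in[0,1)$ and a reference distribution $\cR$ on $\cX$. For a function $g$ on $\cS$, put
\[
g^\pi(x)=\sum_a\pi(a\mid x)g(x,a),\qquad \cP_kg(s)=\int q_k(x\mid s)g^\pi(x)\,dx .
\]
The $Q$ function of group $k$ is the bounded solution of $(I-\gamma\cP_k)Q_k=\bar R_k$. Our target is the integrated value $V_k=\int Q_k^\pi\,d\cR$. In group $k$, the errors
\[
\varepsilon^{(k)}_t=R_t+\gamma Q_k^\pi(X_{t+1})-Q_k(S_t)
\]
have mean zero given $S_t$ and the earlier history. We measure separation by
\[
\Delta_{kl}=\|Q_k-Q_l\|\quad(k\ne l),\qquad \Delta=\min_{k\ne l}\Delta_{kl},
\]
and adopt the convention $\Delta_{kk}=\Delta$.

\section{Estimation}\label{sec:est}

We reserve the last $n_0=\lfloor N/\log N\rfloor$ trajectories as a \emph{pilot sample}, from which we learn how to compute surrogate labels. The first $n=N-n_0$ trajectories are used for evaluation.

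\subsection{Weighted policy evaluation}

Let $\phi$ be a vector of $J$ basis functions on $\cX$, and let $z(x,a)=(\phi(x)\one\{a=j\})_{j\in[M]}\in\mathbb R^{JM}$. Put $Z_{i,t}=z(S_{i,t})$, $U_{i,t}=z^\pi(X_{i,t+1})$ and $u=\int z^\pi d\cR$. Given weights $W^{(k)}_{i,t}$, define
\begin{align}
\hat\Sigma_k&=\frac1{nT}\sum_{i\le n}\sum_{t<T}W^{(k)}_{i,t}Z_{i,t}(Z_{i,t}-\gamma U_{i,t})^\top,\notag\\
\hat\theta_k&=\hat\Sigma_k^{-1}\frac1{nT}\sum_{i\le n}\sum_{t<T}W^{(k)}_{i,t}Z_{i,t}R_{i,t},\qquad \hat V_k=u^\top\hat\theta_k,\label{eq:est}\\
\hat\sigma_k^2&=\frac1{nT}\sum_{i\le n}\Big[u^\top\hat\Sigma_k^{-1}\sum_{t<T}W^{(k)}_{i,t}Z_{i,t}\big\{R_{i,t}-(Z_{i,t}-\gamma U_{i,t})^\top\hat\theta_k\big\}\Big]^2.\label{eq:var}
\end{align}
The \emph{oracle estimator} $\tilde V_k$ is \eqref{eq:est} computed from all $N$ trajectories with weights $\one\{G_i=k\}$. SLPE uses the weights constructed next.

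\subsection{Surrogate labels}

The tuning parameters are an integer $r$ and a radius $\lambda$. Set $B=2r-1$ and $m=\lfloor T/(2B)\rfloor$. For $b\in[2B]$, \emph{block} $b$ of a trajectory consists of the transitions $O_t$ with $(b-1)m\le t<bm$. A \emph{cell of width $h$} is the product of one action with one cube of the regular grid of side $h$ on $\cX$.

\medskip\noindent{\sc Step 1. Rough labels.}
Let $1/h_0=\lceil(\sqrt N/\log^2N)^{1/p}\rceil$. Let $\psi$ be an orthonormal basis of the functions on $\cS$ that are polynomials of degree at most $2\lceil\kappa\rceil$ on every cell of width $h_0$. Here $\kappa$ is the smoothness in Assumption~\ref{a:smooth}. Define
\[
\Phi(s,R,x')=\psi(s)\otimes\begin{pmatrix}R\\ \psi^\pi(x')\end{pmatrix},\qquad
Y_{i,b}=\frac1{m-3}\sum_{t=1}^{m-3}\Phi(O_{i,(b-1)m+t}).
\]
Let $\Pi$ project onto the leading $\lfloor1/P_*\rfloor$ right singular vectors of the matrix with rows $Y_{i,1}^\top$, $i>n$. Call one of the $n_0$ pilot points $\Pi Y_{i,1}$ \emph{dense} if at least $P_*n_0/2$ pilot points lie within $2\lambda$ of it. Greedily choose a maximal set $\{y_1,\dots,y_{\hat K}\}$ of dense points with pairwise distances above $6\lambda$. The rough label of any block is
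\[
g_{i,b}=\arg\min_{j\in[\hat K]}\|\Pi Y_{i,b}-y_j\|,
\]
with ties broken by the smallest index.

\medskip\noindent{\sc Step 2. Calibration.}
Let $1/h=\lceil N^{1/(2p+3)}\rceil$. The \emph{context} $\xi_{i,b}$ of a block is the pair of cells of width $h$ that contain $S_{i,(b-1)m}$ and $S_{i,bm-1}$. For each context $\xi$ and each $j\in[\hat K]$, form the $\hat K\times\hat K$ table
\[
[\mathbf N_j(\xi)]_{j_1j_3}=\#\{i>n:\ g_{i,1}=j_1,\ g_{i,2}=j,\ g_{i,3}=j_3,\ \xi_{i,2}=\xi\}.
\]
Put $\Theta_j=\mathbf N_j(\sum_{j'}\mathbf N_{j'})^{-1}$ and $\Theta_0=\sum_{j=1}^{\hat K}3j\,\Theta_j$. Let ${\rm eig}_l$ denote the $l$-th smallest real part of the eigenvalues of a matrix. Estimate the confusion matrix in context $\xi$ by
\[
\hat\Gamma_{lj}(\xi)={\rm eig}_l(\Theta_0+\Theta_j)-{\rm eig}_l(\Theta_0).
\]
Reset $\hat\Gamma(\xi)$ to $I$ if it is undefined or if $\|\hat\Gamma(\xi)-I\|_\infty>1/2$. The calibrated label of a block is
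\[
F^{(k)}_{i,b}=[\hat\Gamma(\xi_{i,b})^{-1}]_{g_{i,b},k}\in[-2,2].
\]

\medskip\noindent{\sc Step 3. Amplification.}
Let
\[
\Maj(x_1,\dots,x_B)=\sum_{\mathcal I\subset[B],\ |\mathcal I|\ge r}\ \prod_{b\in\mathcal I}x_b\prod_{b\notin\mathcal I}(1-x_b)
\]
be the multilinear extension of the majority vote. Split time into $I_1=\{0,\dots,Bm-1\}$ and $I_2=\{Bm,\dots,T-1\}$. Each half receives the label computed from the other half:
\begin{equation}\label{eq:W}
W^{(k)}_{i,t}=\begin{cases}
\Maj(F^{(k)}_{i,B+1},\dots,F^{(k)}_{i,2B}),&t\in I_1,\\
\Maj(F^{(k)}_{i,1},\dots,F^{(k)}_{i,B}),&t\in I_2.
\end{cases}
\end{equation}
SLPE inserts these weights, which can be negative, into \eqref{eq:est} and \eqref{eq:var}.

\section{Theory}\label{sec:theory}

We first record the behavior of the oracle, then compare SLPE with it, and finally give lower bounds.

\subsection{Properties of the oracle estimator}

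Let $\cH(\kappa,L)$ be the H\"older ball on $\cX$. Its members have partial derivatives up to order $\lceil\kappa\rceil-1$ bounded by $L$, and those of top order are H\"older continuous with exponent $\kappa-\lceil\kappa\rceil+1$ and constant $L$. A function on $\cS$ belongs to the ball if it does so for every action.

\begin{assumption}[Smoothness]\label{a:smooth}
For some $\kappa>p$, the functions $\bar R_k$ and $q_k(x\mid\cdot)$ belong to $\cH(\kappa,L)$ for all $k$ and $x$.
\end{assumption}

\begin{assumption}[Ergodicity and overlap]\label{a:erg}
In group $k$, the chain $(X_t)$ has an invariant density $\mu_k$. The functions $\mu_k,\nu_k,\beta_k$ take values in $[1/L,L]$. For some $\rho\in(0,1)$ and all $t\ge0$,
\[
\int\big\|{\Pr}_k(X_t\in\cdot\mid X_0=x)-\mu_k\big\|_{TV}\,\mu_k(x)\,dx\le L\rho^t .
\]
\end{assumption}

\begin{assumption}[Noise]\label{a:noise}
For every $k$, $\E_k[(\varepsilon_t^{(k)})^2\mid S_t]\ge1/L$.
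\end{assumption}

\begin{assumption}[Sieve]\label{a:sieve}
The eigenvalues of $\int\phi\phi^\top dx$ lie in $[1/L,L]$, and $\sup_x\|\phi(x)\|\le L\sqrt J$. Every member of $\cH(\kappa,1)$ is within $LJ^{-\kappa/p}$ of the span of $\phi$ in supremum norm. Moreover $J=o(\sqrt{NT})$ and $J^{-\kappa/p}=o((NT)^{-1/2})$.
\end{assumption}

The usual spline and wavelet bases have the properties in Assumption~\ref{a:sieve}, and the two conditions on $J$ already force $\kappa>p$.

\begin{remark}
The conditions on smoothness, ergodicity and the sieve are those of \citet{CSJ}. Their proofs also use bounded rewards and Assumption~\ref{a:noise}. We assume overlap in place of their eigenvalue condition. Our Assumption~\ref{a:mdp} is stronger than theirs. The members of a group share their whole law, and the rewards are Markov in distribution and not only in mean. We also need $N\to\infty$, since otherwise a group is empty with nonvanishing probability.
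\end{remark}

Define
\begin{gather*}
\Sigma_k=\frac1T\sum_{t<T}\E_k[Z_t(Z_t-\gamma U_t)^\top],\qquad
\Omega_k=\frac1T\sum_{t<T}\E_k[Z_tZ_t^\top(\varepsilon_t^{(k)})^2],\\
\sigma_k^2=P_k^{-1}u^\top\Sigma_k^{-1}\Omega_k\Sigma_k^{-\top}u .
\end{gather*}
The following benchmark is essentially due to \citet{Shi} and \citet{CSJ}. We prove it under our assumptions because the comparison with SLPE uses the proof.

\begin{proposition}[Oracle estimator]\label{p:oracle}
Under Assumptions \ref{a:mdp}--\ref{a:sieve}, $\sqrt{NT}(\tilde V_k-V_k)/\sigma_k\convd\cN(0,1)$, and $c\|u\|\le\sigma_k\le C\|u\|$.
\end{proposition}

If $\cR$ has a bounded density, then $\|u\|$ is bounded and the oracle rate is $(NT)^{-1/2}$.

\subsection{Properties of the feasible estimator}

In the next assumption, $C_0$ is a sufficiently large constant that depends only on the fixed quantities. The generic constants in Theorems~\ref{t:labels} and~\ref{t:main} and their proofs do not depend on $C_0$ or on $r$.

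\begin{assumption}[Separation and tuning]\label{a:sep}
\[
N\Delta^2\ge1,\qquad r\ge(4p+8)\frac{\log(NT)}{\log N},\qquad \frac{C_0}{\sqrt m}\le\lambda\le\frac{\Delta}{C_0}.
\]
\end{assumption}

\begin{theorem}[Surrogate labels]\label{t:labels}
Suppose Assumptions \ref{a:mdp}--\ref{a:erg} and \ref{a:sep} hold. With probability tending to one, the pilot sample has the following properties. First, $\hat K=K$. Second, the estimated groups can be numbered so that, conditionally on the pilot sample, the errors $D^{(k)}_e=W^{(k)}_t-\one\{G=k\}$, $t\in I_e$, of an evaluation trajectory satisfy
\begin{align}
\big|\E_l[D^{(k)}_e\mid(O_t)_{t\in I_e}]\big|&\le(NT)^{-2},\label{eq:bias}\\
\E_l\big[|D^{(k)}_e|^a\mid(O_t)_{t\in I_e}\big]&\le\Big(\frac{Cr}{T\Delta_{kl}^2}\Big)^r+(NT)^{-2},\label{eq:mom}
\end{align}
almost surely, for all $k,l\in[K]$, $e\in\{1,2\}$ and $a\in\{2,4\}$.
\end{theorem}

The bound \eqref{eq:bias} holds even when a constant fraction of the trajectories must be misclassified by any rule. It leads to our main result, in which the groups are numbered as in Theorem~\ref{t:labels}.

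\begin{theorem}[Inference without exact clustering]\label{t:main}
Suppose Assumptions \ref{a:mdp}--\ref{a:sep} hold. For a suitable constant $C$, put
\[
\epsilon=\Big(\frac{Cr}{T\Delta^2}\Big)^{(r-1)/2}.
\]
Then $\epsilon\le2^{-(r-1)}$, and for every $k\in[K]$:
\begin{enumerate}[label=(\roman*)]
\item $\sqrt{nT}\,(\hat V_k-V_k)/\hat\sigma_k\convd\cN(0,1)$;
\item $|\hat\sigma_k/\sigma_k-1|\le\epsilon+o_p(1)$;
\item $\sqrt{NT}\,(\hat V_k-\tilde V_k)/\sigma_k=O_p(\epsilon)+o_p(1)$.
\end{enumerate}
\end{theorem}

Thus the Wald interval with standard error $\hat\sigma_k/\sqrt{nT}$ has asymptotically exact coverage. Since $n/N\to1$, its length is at most $1+\epsilon+o_p(1)$ times that of the oracle interval. We call SLPE \emph{oracle equivalent} if $\epsilon\to0$.

\begin{corollary}\label{c:regimes}
Suppose Assumptions \ref{a:mdp}--\ref{a:sieve} hold.
\begin{enumerate}[label=(\roman*)]
\item Let $T\le N$. If $T\Delta^2$ exceeds a constant, Assumption~\ref{a:sep} holds with $r=8p+16$ and $\lambda=C_0/\sqrt m$. With this tuning, SLPE is oracle equivalent whenever $T\Delta^2\to\infty$.
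\item Under the conditions of (i), a suitable $r$ proportional to $T\Delta^2$ gives $\epsilon\le e^{-cT\Delta^2}$.
\item If the group laws are fixed and $\Delta>0$, there is a $T_0$, independent of $N$, such that Assumption~\ref{a:sep} can be met for every sequence $T\ge T_0$. The tuning can be chosen so that SLPE is oracle equivalent whenever $T\to\infty$.
\end{enumerate}
\end{corollary}

\subsection{Lower bounds}

The lower bounds already hold in a simple submodel. Take $K=2$ and $P_1=P_2=1/2$. Let the states and actions be i.i.d.\ uniform, and let $\pi$ and $\cR$ be uniform. In group $k$, let the rewards be i.i.d.\ in $\{-1,1\}$ with mean $\vartheta_k$, independently of the states and actions. Call this model $\mathcal M(\vartheta_1,\vartheta_2)$, where $-1/2\le\vartheta_2<0<\vartheta_1\le1/2$. It satisfies Assumptions \ref{a:mdp}--\ref{a:noise} with $L=\max(M,2)$. If the sieve contains the constants, then
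\begin{equation}\label{eq:sub}
V_1=\frac{\vartheta_1}{1-\gamma},\qquad \Delta=\frac{\sqrt M(\vartheta_1-\vartheta_2)}{1-\gamma},\qquad \sigma_1^2=\frac{2(1-\vartheta_1^2)}{(1-\gamma)^2}.
\end{equation}
Here $V_1$ is the larger of the two values, so the numbering of the groups is unambiguous.

\begin{theorem}[Lower bounds]\label{t:lower}
Let $\delta=\delta_N\in(0,1/4]$, and let $\check V$ be any estimator of $V_1$ based on the trajectories.
\begin{enumerate}[label=(\roman*)]
\item If $T\delta^2\le1$, there is a $\delta'\in[\delta,2\delta]$ such that, under $\mathcal M(\delta',-\delta')$,
\[
\Pr\Big(\sqrt{NT}\,|\check V-V_1|\ge c\min\big\{(NT\delta^2)^{1/2},(T\delta^2)^{-1/2}\big\}\Big)\ge\frac14 .
\]
\item Let $T\delta^2\le\Lambda_0$ for a constant $\Lambda_0$. Suppose that, for some numbers $s_N>0$, we have $\sqrt{NT}(\check V-V_1)/s_N\convd\cN(0,1)$ under both $\mathcal M(\delta,-\delta)$ and $\mathcal M(\delta+(NT)^{-1/2},-\delta)$. Then
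\[
\liminf s_N^2/\sigma_1^2\ge1+ce^{-C\Lambda_0}.
\]
\end{enumerate}
\end{theorem}

The oracle variances of the two models in (ii) have ratio tending to one. Hence no estimator has the oracle limit under both. Theorem~\ref{t:lower} and Corollary~\ref{c:regimes} together give the table in Section~\ref{sec:intro}.

\begin{remark}
The separation condition of \citet{CSJ} allows the two sequences in (ii) with $T$ and $\delta$ fixed. Their oracle normal limit therefore cannot hold along both sequences for a local minimizer selected from the data alone. For a feasible estimator, the condition $T\Delta^2\to\infty$ cannot be dropped.
\end{remark}

\section{Computation}\label{sec:comp}

Step 1 needs one singular value decomposition of a matrix with $O(N)$ rows and columns, and the pairwise distances of $n_0$ points. Step 2 solves $\hat K+1$ eigenvalue problems of size $\hat K$ for each of $O(N)$ contexts. In Step 3, $\Maj(x)$ is the sum of the coefficients of $y^r,\dots,y^B$ in $\prod_b(1-x_b+x_by)$, so it costs $O(r^2)$ operations. Finally, \eqref{eq:est} is one linear system of size $JM$ per group. The total cost is polynomial in $N$ and $T$.

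\section{Summary}\label{sec:sum}

Inference on group-wise policy values needs less information per trajectory than exact clustering does. When $T\le N$, a large constant value of $T\Delta^2$ suffices for valid intervals of the oracle order. Divergence of $T\Delta^2$ is necessary and sufficient for the oracle limit.

Several questions remain. Our results are asymptotic, the constants are not optimized, and we have not tested SLPE numerically. The admissible range of $\lambda$ involves model constants, so a data-driven choice would be useful. The upper bound does not cover small constant values of $T\Delta^2$, and the exponents in the two bounds on the excess variance agree only up to a constant factor. We have also treated the evaluation of a given policy only, and not policy optimization.

\appendix

\section{Useful lemmas}

The \emph{stationary law} of group $l$ is the law of $(O_t)_{t\ge0}$ when $X_0\sim\mu_l$. Note that Assumption~\ref{a:smooth} gives $q_l\le L$.

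\begin{lemma}\label{l:mix}
In group $l$ the following hold.
\begin{enumerate}[label=(\alph*)]
\item The law of the trajectory lies between $L^{-2}$ and $L^2$ times the stationary law. Given $S_0=s$, the law of $(O_1,O_2,\dots)$ is at most $L^2$ times the stationary law.
\item For $t\ge1$, the density $q_l^{(t)}(x\mid s)$ of $X_t$ given $S_0=s$ satisfies $|q_l^{(t)}(x\mid s)-\mu_l(x)|\le C\rho^t$.
\end{enumerate}
\end{lemma}

\begin{proof}
The laws in (a) differ only in the initial density, and $L^{-2}\le\nu_l/\mu_l\le L^2$ and $q_l(\cdot\mid s)\le L^2\mu_l$. Part (b) is trivial for $t=1$. For $t\ge2$, the last inequality and Assumption~\ref{a:erg} put the law of $X_{t-1}$ given $S_0=s$ within $L^3\rho^{t-2}$ of $\mu_l$ in total variation. One more transition, whose density is at most $L$, turns this into a uniform bound on the densities.
\end{proof}

\begin{lemma}\label{l:sum}
Let $f$ be a bounded vector-valued function of a transition. Let $\bar f$ be its mean and $|f|_a$ its $L^a$ norm under the stationary law of group $l$. Let $\mathcal Z$ be the sum of $f(O_t)-\bar f$ over $\ell$ consecutive times. Under any of the laws in Lemma~\ref{l:mix}(a):
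\begin{enumerate}[label=(\alph*)]
\item $\E\|\mathcal Z\|^2\le C\ell|f|_2^2$;
\item $\E\mathcal Z^4\le C(\ell^2|f|_2^4+\ell|f|_4^4)$ if $f$ is real-valued;
\item $\Pr(\|\mathcal Z\|>Cy\sqrt\ell\,|f|_\infty)\le Ce^{-y^2}$ for $y\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{l:mix}(a), it suffices to treat the stationary law and the times $0,\dots,\ell-1$. Let $\mathsf K$ be the transition operator of the Markov chain $(O_t)$. It is a contraction on each $L^a$. Lemma~\ref{l:mix}(b) and $\mu_l\ge1/L$ give $|\mathsf K^j(f-\bar f)|_\infty\le C\rho^j|f|_1$ for $j\ge2$. Hence $g=\sum_{j\ge0}\mathsf K^j(f-\bar f)$ satisfies $|g|_a\le C|f|_a$ for $1\le a\le\infty$, and
\[
\mathcal Z=g(O_0)-g(O_\ell)+\sum_{t=1}^\ell d_t,\qquad d_t=g(O_t)-\mathsf Kg(O_{t-1}).
\]
The $d_t$ are martingale differences, which proves (a). The martingale Rosenthal inequality \citep[Theorem 2.12]{HH} bounds $\E(\sum d_t)^4$ by a constant times $\E(\sum\E[d_t^2\mid O_{t-1}])^2+\sum\E d_t^4$. Here $\E[d_t^2\mid O_{t-1}]\le\mathsf K(g^2)(O_{t-1})$, so applying (a) to $\mathsf K(g^2)$ proves (b). Finally, a Euclidean martingale with $\ell$ increments of norm at most $a$ exceeds $x$ in norm with probability at most $2\exp\{-x^2/(2\ell a^2)\}$ \citep[Theorem 3.5]{Pin}. This proves (c).
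\end{proof}

The next lemma expresses the well-posedness of the Bellman equation; compare \citet{CQ}.

\begin{lemma}\label{l:bell}
\begin{enumerate}[label=(\alph*)]
\item For bounded $g$, we have $\cP_lg\in\cH(\kappa,C\|g\|)$ and $c\|g\|\le\|(I-\gamma\cP_l)g\|\le C\|g\|$. Moreover $Q_l\in\cH(\kappa,C)$, so $\Delta_{kl}\le C$.
\item Under Assumptions \ref{a:mdp}--\ref{a:sieve}, the singular values of $\Sigma_k$ and $\Omega_k$ lie in $[c,C]$, and $\|u\|\ge c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first claim follows from Assumption~\ref{a:smooth} and $\int|g^\pi|\le C\|g\|$. It gives the upper bound and the claim about $Q_l=\bar R_l+\gamma\cP_lQ_l$. If $w=(I-\gamma\cP_l)g$, then $g=w+\sum_{t\ge1}\gamma^t\cP_l^tw$ and $\|\cP_l^tw\|_\infty\le\|\cP_lw\|_\infty\le C\|w\|$. This gives the lower bound.

(b) By Lemma~\ref{l:mix}(a), the densities of $S_t$ and $X_{t+1}$ lie in $[c,C]$. So, for unit vectors $v$,
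\begin{equation}\label{eq:gram}
c\le\E_l(v^\top Z_t)^2\le C,\qquad \E_l(v^\top U_t)^2\le C,\qquad \|Z_t\|+\|U_t\|\le C\sqrt J,
\end{equation}
and the same holds under the stationary law. This bounds $\|\Sigma_k\|$ and, with Assumption~\ref{a:noise}, proves the claim about $\Omega_k$. Put $w=(I-\gamma\cP_k)(z^\top v)$, so that $c\le\|w\|\le C$. By (a) and Assumption~\ref{a:sieve}, there is a $v'$ with $\|z^\top v'-w\|_\infty\le CJ^{-\kappa/p}\to0$, and then $\|v'\|\le C$. Hence
\[
v'^\top\Sigma_kv=\frac1T\sum_t\E_k[(z^\top v')(S_t)\,w(S_t)]\ge c,
\]
so $\|\Sigma_kv\|\ge c$. Approximating the function $1$ in the sieve gives a bounded $v''$ with $u^\top v''\to1$. Thus $\|u\|\ge c$.
\end{proof}

\section{Proofs: Oracle estimator}\label{app:oracle}

Fix $k$ and omit it from the notation where possible. Choose $\theta$ with
\[
\|Q_k-z^\top\theta\|_\infty\le a_J:=CJ^{-\kappa/p}=o((NT)^{-1/2}).
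\]
The residual $\delta_{i,t}=R_{i,t}-(Z_{i,t}-\gamma U_{i,t})^\top\theta$ is bounded, and $|\delta_{i,t}-\varepsilon^{(k)}_{i,t}|\le2a_J$. For general weights, define
\begin{gather*}
\zeta_i=\frac1T\sum_tW_{i,t}Z_{i,t}\delta_{i,t},\qquad \chi_i(v)=\sqrt T\,v^\top\zeta_i,\\
H_i=\frac1T\sum_tW_{i,t}Z_{i,t}(Z_{i,t}-\gamma U_{i,t})^\top-\one\{G_i=k\}\Sigma .
\end{gather*}
Put $\omega=\|\Sigma^{-\top}u\|$ and $v_*=\Sigma^{-\top}u/\omega$. Lemma~\ref{l:bell} gives $\omega\ge c$.

\begin{lemma}\label{l:clt}
Let the individuals $i\le n$, together with their weights, be i.i.d., where $n/N\to1$. Suppose that for some $\tau\to0$, uniformly over unit vectors $v$,
\begin{gather}
\E\chi(v)=o(N^{-1/2}),\qquad c\le\E\chi(v)^2\le C,\qquad \E\chi(v)^4=o(N),\label{eq:A}\\
\E\|H^\top v\|^2\le N\tau/J,\qquad \|\E H^\top v\|^2\le\tau/J.\label{eq:B}
\end{gather}
Then
\begin{align}
\sqrt{nT}(\hat V-V)&=\frac{\omega}{P_k}\Big\{\frac1{\sqrt n}\sum_{i\le n}\chi_i(v_*)+o_p(1)\Big\},\label{eq:lin}\\
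\hat\sigma^2&=\frac{\omega^2}{P_k^2}\big\{\E\chi(v_*)^2+o_p(1)\big\},\label{eq:sig}
\end{align}
and $\sqrt{nT}(\hat V-V)/\hat\sigma\convd\cN(0,1)$.
\end{lemma}

\begin{proof}
Let $\bar H,\bar\zeta,\hat P$ be the averages of $H_i,\zeta_i,\one\{G_i=k\}$, and put $d=\hat\theta-\theta$. By \eqref{eq:B}, $\E\|\bar H^\top v\|^2\le C\tau/J$ for unit $v$. Summing over the coordinate vectors gives
\[
\E\|\bar H\|_F^2\le C\tau,\quad \E\|H\|_F^2\le CN\tau,\quad \E\|\zeta\|^2\le\frac{CJ}T,\quad \E\|\bar\zeta\|^2\le\frac{CJ}{NT}.
\]
We have $\hat\Sigma=\hat P\Sigma+\bar H$ and $\hat\Sigma d=\bar\zeta$. Therefore $\|\hat\Sigma^{-1}\|=O_p(1)$ and $\|d\|^2=O_p(J/(NT))$. Multiplying $\hat\Sigma d=\bar\zeta$ by $v_*^\top$ gives
\[
\hat P\,u^\top d/\omega=v_*^\top\bar\zeta-v_*^\top\bar Hd=v_*^\top\bar\zeta+O_p\big(\sqrt{\tau/(NT)}\big).
\]
Since $|u^\top\theta-V|\le a_J$, this proves \eqref{eq:lin}.

Next put $\hat v=\hat P\hat\Sigma^{-\top}u/\omega$. Then $\hat\Sigma^\top(\hat v-v_*)=-\bar H^\top v_*$, so $\|\hat v-v_*\|^2=O_p(\tau/J)$. By \eqref{eq:var}, $\hat\sigma^2=(\omega/\hat P)^2n^{-1}\sum_i\hat\chi_i^2$, where
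\[
\hat\chi_i-\chi_i(v_*)=\sqrt T(\hat v-v_*)^\top\zeta_i-\sqrt T\,\hat v^\top H_id-\one\{G_i=k\}\sqrt T\,\hat v^\top\Sigma d .
\]
The first term has empirical mean square $O_p(\tau)$. That of the second is at most
\[
T\|d\|^2\cdot\frac2n\sum_i\big(\|H_i^\top v_*\|^2+\|\hat v-v_*\|^2\|H_i\|_F^2\big)=O_p(\tau).
\]
That of the third is $O_p(1/N)$, because $\hat v^\top\Sigma d=u^\top d/\omega+(\hat v-v_*)^\top\Sigma d=O_p((NT)^{-1/2})$. The fourth moment bound gives $n^{-1}\sum_i\chi_i(v_*)^2=\E\chi(v_*)^2+o_p(1)$, and \eqref{eq:sig} follows. Lyapunov's theorem and \eqref{eq:A} give the normal limit.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:oracle}]
Write $\tilde\chi,\tilde H$ for $\chi,H$ with the weights $\one\{G=k\}$. For a unit vector $v$, define
\[
f_v(O_t)=(v^\top Z_t)\delta_t,\qquad f'_v(O_t)=(v^\top Z_t)(Z_t-\gamma U_t).
\]
By \eqref{eq:gram}, in every group,
\begin{equation}\label{eq:fv}
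|f_v|_2\le C,\qquad |f_v|_4^4\le CJ,\qquad |f_v'|_2^2\le CJ,\qquad \|\bar f_v'\|\le C .
\end{equation}
Replacing $\delta_t$ by $\varepsilon_t^{(k)}$ changes $\tilde\chi(v)$ by at most $C\sqrt Ta_J=o(N^{-1/2})$ in $L^2$. It turns $\tilde\chi(v)$ into a sum of martingale differences. Hence
\[
\E\tilde\chi(v)=o(N^{-1/2}),\qquad \E\tilde\chi(v)^2=P_kv^\top\Omega v+o(1).
\]
In group $k$ we have $|\bar f_v|\le Ca_J$, so Lemma~\ref{l:sum}(b) gives $\E\tilde\chi(v)^4\le C(1+J/T)=o(N)$. Also $\E\tilde H=0$, and Lemma~\ref{l:sum}(a) applied to $f_v'$ gives $\E\|\tilde H^\top v\|^2\le CJ/T$. Lemma~\ref{l:clt} therefore applies with $n=N$ and $\tau=CJ^2/(NT)$. Since
\begin{equation}\label{eq:osig}
\sigma_k^2=(\omega/P_k)^2\{\E\tilde\chi(v_*)^2+o(1)\},
\end{equation}
the normal limit follows. The bounds on $\sigma_k$ follow from Lemma~\ref{l:bell}(b).
\end{proof}

\section{Proofs: Surrogate labels}

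Assumption~\ref{a:sep} gives $m\Delta^2\ge C_0^4$. As $\Delta\le C$, we can make $m$ larger than any given constant by enlarging $C_0$. Also $T/(8r)\le m\le T/r$.

\subsection{Rough labels}

\begin{lemma}\label{l:rough}
With probability tending to one, the first blocks of the pilot sample yield $\hat K=K$ and a classifier with the following property, after renumbering. For a new trajectory, all $s\in\cS$ and all $j\ne l$,
\begin{equation}\label{eq:rough}
{\Pr}_l(g_1=j\mid S_0=s)\le\frac C{m\Delta_{lj}^2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $J_0\asymp\sqrt N/\log^2N$ be the length of $\psi$, and let $\eta_l$ be the stationary mean of $\Phi$ in group $l$. By scaling, $\|\psi(s)\|^2\le CJ_0$, so $\|\Phi\|\le CJ_0$. The stationary density of $(S_t,X_{t+1})$ is bounded and $\psi$ is orthonormal. Hence $|v^\top\Phi|_2\le C\|v\|$. By Lemma~\ref{l:sum}(a),
\begin{equation}\label{eq:cov}
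\E_l[(Y_1-\eta_l)(Y_1-\eta_l)^\top\mid S_0=s]\preceq(C/m)I .
\end{equation}

\emph{The means are separated.} Fix $j\ne l$ and put $w=(I-\gamma\cP_l)(Q_l-Q_j)$. Then $\E_l[\varepsilon_t^{(j)}\mid S_t]=w(S_t)$, while $\E_j[\varepsilon_t^{(j)}\mid S_t]=0$. By Lemma~\ref{l:bell}, $\|w\|\ge c\Delta_{lj}$ and $w,Q_j\in\cH(\kappa,C)$. Let $w_0$ and $Q_0$ be the cellwise Taylor polynomials of $w$ and $Q_j$ on the cells of width $h_0$. Their uniform errors are $O(h_0^\kappa)=o(N^{-1/2})=o(\Delta)$, because $\kappa>p$ and $N\Delta^2\ge1$. The functions $1,w_0,Q_0,w_0Q_0$ lie in the span of $\psi$, and $Q_0$ is bounded. Therefore
\[
w_0(s)\{R+\gamma Q_0^\pi(x')-Q_0(s)\}=v^\top\Phi(s,R,x')
\]
for some $v$ with $\|v\|\le C\|w\|$. Taking stationary means in the two groups gives $v^\top(\eta_l-\eta_j)\ge c\|w\|^2-o(\Delta)\|w\|$. Thus $\|\eta_l-\eta_j\|\ge c\Delta_{lj}$.

\emph{The projection preserves the separation.} Let $\mathbf Y$ and $\mathbf E$ have rows $Y_{i,1}^\top$ and $(Y_{i,1}-\eta_{G_i})^\top$, $i>n$. By Lemma~\ref{l:sum}(c), with probability tending to one every row of $\mathbf E$ has squared norm at most $a=CJ_0^2\log N/m$. We use the matrix Chernoff bound \citep[Corollary 5.2]{Tropp}: for independent positive semidefinite $d\times d$ matrices $\mathbf X_i$ of norm at most $a$,
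\[
\Pr\Big(\Big\|\sum\mathbf X_i\Big\|\ge x\Big)\le d\,2^{-x/a}\qquad\text{if } x\ge6\Big\|\sum\E\mathbf X_i\Big\|.
\]
Apply it to the outer products of the rows of $\mathbf E$, each set to zero if its norm exceeds $a$. By \eqref{eq:cov} we may take $x=Cn_0/m$. Then $x/a\ge c\log^2N$ and $d\le N$. So, with probability tending to one, $\|\mathbf E\|^2\le Cn_0/m$ and every group has at least $3P_*n_0/4$ pilot members. We work on this event.

The matrix $\mathbf Y-\mathbf E$ has rank at most $K\le\lfloor1/P_*\rfloor$. Hence $\|\mathbf Y(I-\Pi)\|\le\|\mathbf E\|$ and $\|(\mathbf Y-\mathbf E)(I-\Pi)\|\le2\|\mathbf E\|$. It follows that $\|(I-\Pi)\eta_l\|\le C/\sqrt m$ for every $l$. For large $C_0$, therefore,
\[
d_{lj}:=\|\Pi(\eta_l-\eta_j)\|\ge c\Delta_{lj}\ge24\lambda .
\]

\emph{There is one center per group.} Call a pilot point good if it lies within $\lambda$ of $\Pi\eta_{G_i}$. Since $\|\mathbf E\Pi\|_F^2\le Cn_0/m$, at most $Cn_0/(m\lambda^2)\le P_*n_0/4$ points are not good. So each group has at least $P_*n_0/2$ good points, and these are dense. Conversely, each dense point is within $2\lambda$ of a good point, and so within $3\lambda$ of some $\Pi\eta_l$. Dense points near the same mean are at most $6\lambda$ apart, and those near different means are at least $18\lambda$ apart. Thus $\hat K=K$, and we can number the centers so that $\|y_l-\Pi\eta_l\|\le3\lambda$.

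If a new block from group $l$ has $g_1=j\ne l$, then $\|\Pi Y_1-y_l\|\ge\|y_j-y_l\|/2$. Hence $\|\Pi(Y_1-\eta_l)\|\ge d_{lj}/2-6\lambda\ge d_{lj}/4$. The rank of $\Pi$ is bounded, so \eqref{eq:cov} and Markov's inequality give \eqref{eq:rough}.
\end{proof}

\subsection{Calibration}

We now condition on the first blocks and the groups of the pilot trajectories, and work on the event in the proof of Lemma~\ref{l:rough}. The classifier is then a fixed function. Cells have width $h$, and $s_\sfc$ denotes the center of the cell $\sfc$. Since $\kappa>1$,
\begin{equation}\label{eq:lip}
|q_l(x\mid s)-q_l(x\mid s_\sfc)|\le Ch\qquad(s\in\sfc).
\end{equation}
All $O(\cdot)$ terms below are uniform. For a new trajectory and a context $\xi=(\sfc,\sfc')$, define
\begin{gather*}
\alpha_l(j,\sfc'\mid s)={\Pr}_l(g_1=j,\ S_{m-1}\in\sfc'\mid S_0=s),\qquad \alpha_l(\sfc'\mid s)=\sum_j\alpha_l(j,\sfc'\mid s),\\
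\Gamma_{lj}(\xi)=\alpha_l(j,\sfc'\mid s_\sfc)/\alpha_l(\sfc'\mid s_\sfc).
\end{gather*}
Lemma~\ref{l:mix}(b) and overlap give $ch^p\le\alpha_l(\sfc'\mid s)\le Ch^p$ for large $m$. The label $g_1$ is a function of $O_1,\dots,O_{m-3}$. Given these transitions, $S_{m-1}\in\sfc'$ has probability at most $Lh^p$. By \eqref{eq:rough}, the stochastic matrix $\Gamma(\xi)$ therefore satisfies
\begin{equation}\label{eq:Gam}
\Gamma_{lj}(\xi)\le\frac{C}{m\Delta_{lj}^2}\quad(j\ne l),\qquad \sum_{j\ne l}\Gamma_{lj}(\xi)\le\frac18 .
\end{equation}

The event that defines $\alpha_l$ depends on the first transition only through $X_1$. Given $X_1$, it has probability at most $Lh^p$. So \eqref{eq:lip} gives $\alpha_l(j,\sfc'\mid s)=\alpha_l(j,\sfc'\mid s_\sfc)+O(h^{p+1})$ for $s\in\sfc$. The joint density of this event and $X_m=x$ is
\[
f_l(j,\sfc',x\mid s)=\E_l[\one\{g_1=j,\ S_{m-1}\in\sfc'\}\,q_l(x\mid S_{m-1})\mid S_0=s].
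\]
A second use of \eqref{eq:lip} gives the approximate factorization
\begin{equation}\label{eq:fac}
f_l(j,\sfc',x\mid s)=\Gamma_{lj}(\sfc,\sfc')\,\alpha_l(\sfc'\mid s_\sfc)\,q_l(x\mid s_{\sfc'})+O(h^{p+1})\qquad(s\in\sfc).
\end{equation}

\begin{lemma}\label{l:cal}
With probability tending to one, $\max_\xi\|\hat\Gamma(\xi)-\Gamma(\xi)\|_\infty\le Ch$.
\end{lemma}

\begin{proof}
The pilot labels $g_{i,1}$ come from the data that trained the classifier, so \eqref{eq:rough} does not apply to them. In this proof we condition only on the $\sigma$-field $\mathcal F$ generated by $G_i$ and $O_{i,0},\dots,O_{i,m-3}$, $i>n$. It determines the classifier and all the $g_{i,1}$. Given $\mathcal F$, the pilot trajectories continue independently from the states $X_{i,m-2}$. Define
\begin{gather*}
\varpi_i(\sfc)=\Pr(S_{i,m}\in\sfc\mid G_i,X_{i,m-2})\le Lh^p,\\
\Gamma^-_{lj}(\sfc)=\frac1{n_0h^p}\sum_{i>n}\one\{G_i=l,\ g_{i,1}=j\}\,\varpi_i(\sfc).
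\end{gather*}
Good pilot points are labeled correctly, and the fraction of points that are not good is at most $C/(m\lambda^2)\le C/C_0^2$. So the off-diagonal entries of $\Gamma^-$ are at most $C/C_0^2$. The $l$-th row sum of $\Gamma^-$ does not involve the classifier. It is an average of i.i.d.\ variables in $[0,L]$ with mean $P_l\Pr_l(S_m\in\sfc)/h^p\ge c$. By Hoeffding's inequality and a union bound over the cells, all row sums lie in $[c,C]$ with probability tending to one. For large $C_0$, the matrix $\Gamma^-$ and its inverse are then bounded.

Next let
\[
\Gamma^+_{lj}(\sfc')=\int q_l(x\mid s_{\sfc'})\,{\Pr}_l(g_1=j\mid X_0=x)\,dx,
\]
where $g_1$ belongs to a new trajectory. By \eqref{eq:rough}, this stochastic matrix is close to $I$ and has a bounded inverse. Let $\Lambda=\diag(h^{-p}\alpha_l(\sfc'\mid s_\sfc))_{l}$, whose diagonal entries lie in $[c,C]$. The Markov property at $S_{i,m}$ and at $X_{i,2m}$, together with \eqref{eq:fac}, gives
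\begin{equation}\label{eq:three}
\frac{\E[\mathbf N_j(\xi)\mid\mathcal F]}{n_0h^{2p}}=(\Gamma^-)^\top\diag(\Gamma_{1j},\dots,\Gamma_{Kj})\,\Lambda\,\Gamma^++O(h).
\end{equation}
Given $\mathcal F$, each entry of $\mathbf N_j(\xi)$ is a sum of $n_0$ independent indicators with means at most $Ch^{2p}$. By Bernstein's inequality, it deviates from its mean by more than $n_0h^{2p+1}$ with probability at most $2\exp(-cn_0h^{2p+2})$. There are $O(N)$ entries in all, and $n_0h^{2p+2}\ge cN^{1/(2p+3)}/\log N$. So, with probability tending to one, \eqref{eq:three} holds for all $\xi$ and $j$ with $\mathbf N_j(\xi)$ in place of its expectation.

The rows of $\Gamma$ sum to one, so the main terms in \eqref{eq:three} sum over $j$ to $(\Gamma^-)^\top\Lambda\Gamma^+$. This matrix has a bounded inverse. Consequently
\[
(\Gamma^-)^{-\top}\,\Theta_j\,(\Gamma^-)^\top=\diag(\Gamma_{1j},\dots,\Gamma_{Kj})+O(h),\qquad j\in[K].
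\]
For large $C_0$, \eqref{eq:Gam} puts $x_l=\sum_j3j\,\Gamma_{lj}$ within $1/2$ of $3l$. Both sequences $(x_l)_l$ and $(x_l+\Gamma_{lj})_l$ are then increasing, with gaps of at least one. By Gershgorin's theorem,
\[
{\rm eig}_l(\Theta_0)=x_l+O(h),\qquad {\rm eig}_l(\Theta_0+\Theta_j)=x_l+\Gamma_{lj}+O(h).
\]
Subtracting gives the claim. The reset in Step 2 does not occur, because $\|\Gamma-I\|_\infty\le1/4$.
\end{proof}

From now on we fix a pilot sample for which the conclusions of Lemmas~\ref{l:rough} and~\ref{l:cal} hold. Expectations refer to a new trajectory.

\begin{lemma}\label{l:block}
Let $\iota=\one\{l=k\}$. Almost surely,
\[
\big|\E_l[F_1^{(k)}\mid X_0,X_m]-\iota\big|\le Ch,\qquad
\E_l\big[|F_1^{(k)}-\iota|\ \big|\ X_0,X_m\big]\le\frac{C}{m\Delta_{kl}^2}+Ch .
\]
\end{lemma}

\begin{proof}
For any function $\varphi(j,\xi)$ bounded by a constant,
\begin{equation}\label{eq:phi}
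\E_l\Big[\varphi(g_1,\xi_1)-\sum_j\Gamma_{lj}(\xi_1)\varphi(j,\xi_1)\ \Big|\ S_0=s,\ X_m=x\Big]=O(h).
\end{equation}
To see this, sum the centered function against \eqref{eq:fac} over $j$ and $\sfc'$. The main term vanishes for each $\sfc'$, and the $KMh^{-p}$ errors add up to $O(h)$. It remains to divide by $q_l^{(m)}(x\mid s)$, which is at least $c$ by Lemma~\ref{l:mix}(b). Averaging over $A_0$ gives \eqref{eq:phi} conditionally on $(X_0,X_m)$ as well.

Let $w_j=w_j(\xi)=[\Gamma(\xi)^{-1}]_{jk}$. Then $|w_j|\le2$ and $\sum_j\Gamma_{lj}w_j=\iota$. Lemma~\ref{l:cal} gives $F_1^{(k)}=w_{g_1}(\xi_1)+O(h)$. So \eqref{eq:phi} with $\varphi=w_j$ proves the first claim. For the second, take $\varphi=|w_j-\iota|$. It suffices to show that
\begin{equation}\label{eq:need}
\sum_j\Gamma_{lj}|w_j-\iota|\le C/(m\Delta_{kl}^2).
\end{equation}
For $l=k$, this follows from \eqref{eq:Gam} and $|w_k-1|\le2\|\Gamma-I\|_\infty\le C/(m\Delta^2)$.

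For $l\ne k$, put $a_l=\sum_{j\ne l}\Gamma_{lj}|w_j|$. Then $\Gamma_{ll}|w_l|\le a_l$, so $|w_l|\le2a_l$ and the left side of \eqref{eq:need} is at most $2a_l$. Let $a^*=\max_{l\ne k}m\Delta_{kl}^2a_l$. For $j\ne k,l$ we have $\Delta_{kl}^2\le2\Delta_{lj}^2+2\Delta_{kj}^2$. By \eqref{eq:Gam},
\[
m\Delta_{kl}^2a_l\le C+\sum_{j\ne k,l}\Gamma_{lj}\big(2m\Delta_{lj}^2+2m\Delta_{kj}^2\big)|w_j|
\le C'+4a^*\sum_{j\ne l}\Gamma_{lj}\le C'+\frac{a^*}2 .
\]
Hence $a^*\le2C'$, which proves \eqref{eq:need}.
\end{proof}

\subsection{Proof of Theorem \ref{t:labels}}

\begin{proof}
Fix $k,l,e$ and put $\iota=\one\{l=k\}$. Relabel the calibrated labels that enter $D_e^{(k)}$ as $F_1,\dots,F_B$. They come from blocks outside $I_e$. Let $\mathcal G$ be generated by $(O_t)_{t\in I_e}$ and $X_0,X_m,\dots,X_{2Bm}$. By the Markov property, these blocks are independent given $G=l$ and $\mathcal G$. Each has the law of a single block given its two end states. Thus Lemma~\ref{l:block} applies to each $F_b$ given $\mathcal G$.

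For $x\in[-2,2]^B$ and $a\in\{1,2,4\}$,
\begin{equation}\label{eq:maj}
|\Maj(x)-\iota|^a\le C^r\sum_{|\mathcal I|=r}\ \prod_{b\in\mathcal I}|x_b-\iota| .
\end{equation}
Indeed, $1-\Maj(x)=\Maj(1-x_1,\dots,1-x_B)$. So, for either value of $\iota$, $\Maj(x)-\iota$ is a signed sum of at most $2^B$ products of $B$ factors. The factors are at most $3$ in absolute value, and at least $r$ of them have the form $\pm(x_b-\iota)$. This proves \eqref{eq:maj} for $a=1$. The other cases follow because $|\Maj(x)-\iota|\le6^B$.

By multilinearity and independence,
\[
\E_l[\Maj(F_1,\dots,F_B)\mid\mathcal G]=\Maj(\E_l[F_1\mid\mathcal G],\dots,\E_l[F_B\mid\mathcal G]).
\]
Apply \eqref{eq:maj} first to these conditional means, and then to the $F_b$ themselves. Lemma~\ref{l:block} gives
\[
\big|\E_l[D_e^{(k)}\mid\mathcal G]\big|\le(Ch)^r,\qquad
\E_l\big[|D_e^{(k)}|^a\mid\mathcal G\big]\le\Big(\frac C{m\Delta_{kl}^2}\Big)^r+(Ch)^r .
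\]
For large $N$ we have $Ch\le N^{-1/(2p+4)}$. Assumption~\ref{a:sep} then gives $(Ch)^r\le(NT)^{-2}$. Now use $m\ge T/(8r)$ and the tower property.
\end{proof}

\section{Proofs: Feasible estimator}

\begin{proof}[Proof of Theorem \ref{t:main}]
Condition on a pilot sample as in Theorem~\ref{t:labels}. All bounds below are uniform over such samples, so the conclusions also hold unconditionally. We use the notation of Appendix~\ref{app:oracle} and verify the hypotheses of Lemma~\ref{l:clt} for the weights \eqref{eq:W}.

Put $x_l=T\Delta_{kl}^2$. Then $C_0^4r\le x_l\le CT$. For a unit vector $v$,
\[
\chi(v)-\tilde\chi(v)=D_1\Xi_1+D_2\Xi_2,\qquad \Xi_e=T^{-1/2}\sum_{t\in I_e}f_v(O_t).
\]
In group $l$ we have $\E_l[\delta_t\mid S_t]=\{(I-\gamma\cP_l)(Q_l-z^\top\theta)\}(S_t)$. Since $a_J=o(T^{-1/2})=o(\Delta)$, Lemma~\ref{l:bell}(a) shows that the stationary mean of $f_v$ is at most $C\Delta_{kl}$ in absolute value. Lemma~\ref{l:sum} and \eqref{eq:fv} give
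\[
\E_l\Xi_e^2\le Cx_l,\qquad \E_l\Xi_e^4\le C(x_l^2+J/T).
\]
The variable $\Xi_e$ is a function of $(O_t)_{t\in I_e}$, so we may apply \eqref{eq:bias} and \eqref{eq:mom} inside the expectation. For $j\in\{1,2\}$, we have $Cx_l^j(Cr/x_l)^r\le(C'r/x_l)^{r-j}\le1$, because $r\ge12$ and $C_0$ is large. Therefore
\begin{align}
|\E\{\chi(v)-\tilde\chi(v)\}|&\le C\sqrt T(NT)^{-2}=o(N^{-1/2}),\notag\\
\E\{\chi(v)-\tilde\chi(v)\}^2&\le\Big(\frac{C'r}{T\Delta^2}\Big)^{r-1}+o(1)\le\epsilon^2\,\E\tilde\chi(v)^2+o(1),\label{eq:close}\\
\E\{\chi(v)-\tilde\chi(v)\}^4&\le C(1+J/T)=o(N).\notag
\end{align}
In \eqref{eq:close} we used $\E\tilde\chi(v)^2\ge c$ and fixed the constant in the definition of $\epsilon$. Since $T\Delta^2\ge C_0^4r$, a large $C_0$ gives $\epsilon\le2^{-(r-1)}\le1/2$. With the bounds on $\tilde\chi$ from Appendix~\ref{app:oracle}, this proves \eqref{eq:A}.

Similarly,
\[
H^\top v-\tilde H^\top v=\sum_{e=1}^2D_e\cdot\frac1T\sum_{t\in I_e}f'_v(O_t).
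\]
By Lemma~\ref{l:sum}(a) and \eqref{eq:fv}, the factor multiplying $D_e$ has mean square at most $C(1+J/T)$. By \eqref{eq:mom}, the conditional second moment of $D_e$ is at most $C/(T\Delta^2)$. Hence
\[
\E\|H^\top v\|^2\le C\Big(\frac JT+\frac1{T\Delta^2}\Big),\qquad \|\E H^\top v\|^2\le\frac{C(1+J/T)}{(NT)^4}.
\]
So \eqref{eq:B} holds with $\tau=C\{J^2/(NT)+J/(NT\Delta^2)\}$. We have $\tau\to0$, because $J=o(\sqrt{NT})$ and $\sqrt{NT}\,\Delta^2=(N\Delta^2\cdot T\Delta^2)^{1/2}\ge1$.

Lemma~\ref{l:clt} now proves (i). Part (ii) follows from \eqref{eq:sig}, \eqref{eq:osig}, \eqref{eq:close} and the triangle inequality in $L^2$. For (iii), subtract the expansions \eqref{eq:lin} of $\hat V_k$ and $\tilde V_k$. The pilot trajectories contribute $N^{-1/2}\sum_{i>n}\tilde\chi_i(v_*)$ to the latter. This term has unconditional mean square at most $Cn_0/N+o(1)\to0$. Thus
\[
\frac{P_k}{\omega}\sqrt{NT}(\hat V_k-\tilde V_k)=\frac1{\sqrt n}\sum_{i\le n}\{\chi_i(v_*)-\tilde\chi_i(v_*)\}+o_p(1).
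\]
The sum on the right has conditional mean square at most $C\epsilon^2+o(1)$. With \eqref{eq:osig}, this proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:regimes}]
Suppose $T\Delta^2\ge8C_0^4r$. Since $\Delta\le C$, we have $T\ge4r$, and so $m\ge T/(8r)$ and $m\Delta^2\ge C_0^4$. Then $\lambda=C_0/\sqrt m$ is admissible. If $T\le N$, then also $N\Delta^2\ge1$, and every $r\ge8p+16$ meets the lower bound on $r$. This proves (i). For (ii), take $r=\lfloor T\Delta^2/(8C_0^4)\rfloor$ and use $\epsilon\le2^{-(r-1)}$. For (iii), take the smallest integer $r$ that meets the lower bound. It satisfies $r\le(4p+9)(1+\log T)$ for $N\ge3$. Hence $T\Delta^2/r\to\infty$ as $T\to\infty$, uniformly in $N$.
\end{proof}

\section{Proofs: Lower bounds}

We first check \eqref{eq:sub}. The $Q$ functions are the constants $\vartheta_k/(1-\gamma)$, and $\varepsilon_t^{(k)}=R_t-\vartheta_k$. If $z^\top v_0\equiv1$, then $v_0^\top\Sigma_1=\E(Z_t-\gamma U_t)^\top=(1-\gamma)u^\top$. Hence $\Sigma_1^{-\top}u=v_0/(1-\gamma)$, which gives $\sigma_1^2$. The states and actions are ancillary, so only the rewards enter the divergences below.

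\begin{proof}[Proof of Theorem \ref{t:lower}(i)]
Under $\mathcal M(\delta,-\delta)$, the rewards of one trajectory have the following density with respect to the uniform law on $\{-1,1\}^T$:
\[
p_\delta=\frac12\prod_t(1+\delta R_t)+\frac12\prod_t(1-\delta R_t)=\sum_{|\mathcal I|\text{ even}}\delta^{|\mathcal I|}\prod_{t\in\mathcal I}R_t .
\]
The arithmetic-geometric mean inequality gives $p_\delta\ge(1-\delta^2)^{T/2}\ge e^{-1}$. The products are orthonormal. So, for $0<a\le\delta$ and $T\delta^2\le1$,
\[
\KL(p_{\delta+a}\,\|\,p_\delta)\le\int\frac{(p_{\delta+a}-p_\delta)^2}{p_\delta}
\le e\sum_{j\ge1}\frac{T^{2j}}{(2j)!}\big\{2j(2\delta)^{2j-1}a\big\}^2\le CT^2\delta^2a^2 .
\]
Take $a=\min\{\delta,c/(\sqrt NT\delta)\}$ with $c$ small. The divergence between the two samples is then at most $1/2$. By Pinsker's inequality, so is their total variation distance. The two values of $V_1$ differ by $a/(1-\gamma)$. Hence, under one of the two models, $|\check V-V_1|\ge a/2$ with probability at least $1/4$.
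\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}(ii)]
Put $a=(NT)^{-1/2}$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of one trajectory under $\mathcal M(\delta,-\delta)$ and $\mathcal M(\delta+a,-\delta)$. In group 1, the log-likelihood ratio of the second model to the first is
\[
y=\sum_t\log\Big(1+\frac{aR_t}{1+\delta R_t}\Big)=\frac{a\mathcal Z}{1-\delta^2}+O(N^{-1}),\qquad \mathcal Z=\sum_t(R_t-\delta).
\]
In group 2 it is zero. If $G$ were observed, the divergence would be, by a second-order expansion,
\[
\tfrac12\E_{\mathbb P_0}[-y\mid G=1]=\frac{1+o(1)}{4N(1-\delta^2)}.
\]
By the chain rule, $\KL(\mathbb P_0\|\mathbb P_1)$ equals this quantity minus the $\mathbb P_0$-expected divergence between the two posterior laws of $G$. We bound the latter from below.

The posterior log-odds of group 1 are $\ell=(\mathcal Z+T\delta)\log\frac{1+\delta}{1-\delta}$ under $\mathbb P_0$, and $\ell+y$ under $\mathbb P_1$. With $\Psi(x)=\log(1+e^x)$, the divergence between the posteriors is
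\[
\Psi(\ell+y)-\Psi(\ell)-y\Psi'(\ell)\ge\tfrac18y^2e^{-|\ell|-|y|}.
\]
Under $\mathbb P_0$ and given $G=1$, we have $15T/16\le\E\mathcal Z^2\le T$ and $\E\mathcal Z^4\le CT^2$. By the Paley--Zygmund and Chebyshev inequalities, the event $\sqrt T/2\le|\mathcal Z|\le C\sqrt T$ has $\mathbb P_0$-probability at least $c$. On it, $1/(3\sqrt N)\le|y|\le1$ and $|\ell|\le C(1+\Lambda_0)$. Therefore
\begin{equation}\label{eq:KL}
N\KL(\mathbb P_0\|\mathbb P_1)\le\frac1{4(1-\delta^2)}-ce^{-C\Lambda_0}+o(1).
\end{equation}

Let $\mathcal T=\sqrt{NT}\{\check V-\delta/(1-\gamma)\}/s_N$ and $b_N=1/\{(1-\gamma)s_N\}$. By hypothesis, $\mathcal T$ is asymptotically standard normal under the first model, and $\mathcal T-b_N$ is so under the second. The sequence $b_N$ is bounded. Otherwise the two sample laws would be asymptotically singular along a subsequence, contrary to \eqref{eq:KL}. Pass to a subsequence that attains $\liminf s_N^2/\sigma_1^2$ and along which $b_N\to b$ and $\delta\to\delta_*$. Apply the data processing inequality to $\mathcal T$. Since $\KL$ is lower semicontinuous under weak convergence,
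\[
\frac{b^2}2=\KL\big(\cN(0,1)\,\|\,\cN(b,1)\big)\le\frac1{4(1-\delta_*^2)}-ce^{-C\Lambda_0}.
\]
By \eqref{eq:sub} at $\vartheta_1=\delta$, we have $b_N^2/2=(\sigma_1^2/s_N^2)/\{4(1-\delta^2)\}$. Hence $\lim\sigma_1^2/s_N^2\le1-ce^{-C\Lambda_0}$ along the subsequence, which proves the claim.
\end{proof}

\end{document}
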